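\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\DontPrintSemicolon

\title{Exact Random Bit Recycling for Black-Box Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact methods for recycling random bits rely on an explicit description of the target distribution, or on an inverse of the generator designed by hand.
We show that a lower bound on the probability of the output is enough.
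Consider any uniform generator on at most $2^h$ objects, whose bit consumption has second moment at most $m^2$ and whose expected time is at most $2^m$, for known integers $h\le m$.
Using it only as a black box, we produce $s$ independent and exactly uniform objects from
$(1+\varepsilon)sh+h\,(m/h)^{O(1)}\exp(\varepsilon^{-O(1)})$
random bits on average.
For fixed $\varepsilon$, the extra time is quasi-linear in $m$ per object, after a polynomial set-up.
When $h$ matches the entropy to first order, batches of polynomial size are therefore entropic to first order.
The result extends to non-uniform and adaptively chosen generators.
We also prove that an efficient black-box method cannot beat the rate $h$, cannot dispense with batches, and cannot work from a bound on the Shannon entropy alone.
\end{abstract}

\section{Introduction}

A random generator spends two resources, time and fair random bits.
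If its output is uniform on a set of $F$ objects, it must read at least $\HH=\log_2F$ bits on average, and Knuth and Yao~\cite{KY} showed that $\HH+2$ bits suffice when time is ignored.
Efficient generators usually read far more.
A rejection sampler pays for every object it discards, and a Markov chain pays for a whole trajectory of which only the endpoint is kept.

Following Bodini and Durand~\cite{BD}, we call a generator \emph{first order entropic} if it reads $(1+o(1))\HH$ bits per object.
Throughout the paper, costs are expectations, time is counted in bit operations, and generation is \emph{exact}: no error in the output distribution is allowed, however small.

Bodini and Durand reach the entropy for sparse binary words by \emph{recycling}.
They identify the waste of the Fisher-Yates algorithm as a uniform permutation, and deconstruct that permutation into fair bits, which pay for the next word of a batch.
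Later work treats Floyd's subset sampler~\cite{Zhang}, words with prescribed letter counts~\cite{BDwords} and context-free trees~\cite{BDtrees}, each through the structure of the class at hand.
The conclusion of~\cite{BD} suggests that deconstruction should apply much more widely, in particular to the structures rejected by Boltzmann samplers.

Two families of general methods are known.
The first is exact, but needs the distribution explicitly.
The interval algorithm~\cite{HanHoshi} and the online recyclers of Draper and Saad~\cite{DS} and of Draper, Harris and Saad~\cite{DHS} work from lists of probabilities or from cumulative distribution functions.
For combinatorial objects this amounts to counting the completions of a partial object, which is often intractable.
The second family needs no such description, but is not exact.
It hashes the bits that have been used, as Impagliazzo and Zuckerman proposed~\cite{IZ}.
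By the leftover hash lemma~\cite{HILL}, this brings a large batch close to any known bound on its Shannon entropy, at the price of a small statistical error.
Dubrov and Ishai~\cite{DI} study the approximate problem for a single sample, under hardness assumptions.

We are not aware of an efficient recycling method that is both exact and independent of the inner workings of the generator.

\subsection*{Our Contribution}

We give such a method.
It only runs the generator on bits of its choice and compares outputs.
Besides mild bounds on the cost of the generator, it needs one piece of information: with each output $y$, an integer $\ell(y)$ such that $y$ has probability at least $2^{-\ell(y)}$.
We call $\ell(y)$ a \emph{certificate}.
For a uniform generator, any integer $h\ge\HH$ is a certificate for all outputs.

Suppose that the bit consumption of a call has second moment at most $m^2$, that its expected time is at most $2^m$, and that the certificates lie between $1$ and $m$.
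Theorem~\ref{thm:main} shows that each output then costs $(1+\varepsilon)\ell(y)$ fresh bits, after a start-up cost of at most $m^{O(1)}\exp(\varepsilon^{-O(1)})$.
The joint law of the outputs is unchanged, even if each generator is chosen in view of the earlier outputs.

Consequently, a polynomial-time uniform generator becomes first order entropic on batches of polynomial size, provided that its bit consumption has a polynomial second moment and that $\HH$ can be bounded from above to first order.
This covers exact-size Boltzmann samplers of polynomial cost, which answers the question of~\cite{BD} for batches.
It also covers classes where no efficient exact counting is known, such as primes, or perfect matchings of regular bipartite graphs of growing degree.

Theorem~\ref{thm:limits} shows that the form of this result is forced for black-box methods making few calls.
The rate is set by the certificate, whatever the true entropy is.
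The first object may cost nearly as many bits as the original generator.
If only the Shannon entropy is known, exact recycling saves almost nothing, although approximate recycling reaches the entropy.

The proof regards the bits read by the generator, conditioned on its output, as a weak random source.
A sum-product extractor turns several such sources into a word with an exponentially small bias.
We then cancel this bias in a rarely executed branch of the algorithm.
G\"obel, Liu, Manurangsi and Pappik~\cite{GLMP} use such a branch to turn approximate samplers into perfect ones, by computing the error.
Here the error is too expensive to compute.
Instead we arrange for it to be a product of six factors, and we simulate each factor separately with a Bernoulli factory.
The errors multiply while the costs only add, so the correction is almost free.
Finally, each extraction leaves behind a new source of the same kind, and a recursion recovers nearly all the waste.

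Section~\ref{sec:tools} recalls two known tools in the form we need.
Section~\ref{sec:recycling} builds the exact extraction and the recursive deconstruction.
Section~\ref{sec:sampling} applies them to generators and proves the lower bounds.

\section{Existing Tools}\label{sec:tools}

Logarithms are in base $2$ unless stated otherwise.
A random variable has \emph{min-entropy} at least $e$ if each of its values has probability at most $2^{-e}$.
For a random word $V\in\{0,1\}^w$ and $\chi\in\{0,1\}^w$, the \emph{bias} of $V$ at $\chi$ is
\[ b_V(\chi)=\E\,(-1)^{\chi\cdot V}. \]
The word $V$ is uniform if and only if $b_V(\chi)=0$ for all $\chi\neq0$.
For independent words, $b_{V\oplus V'}=b_Vb_{V'}$.
We write $c_0\ge 6$ for a sufficiently large absolute constant.

\subsection{The Sum-Product Extractor}

The following extractor is essentially that of Barak, Impagliazzo and Wigderson~\cite{BIW}, analysed through incidences as in~\cite{Bourgain}.
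We include a proof because we need its dependence on all parameters.
We use this special case of the theorem of Stevens and de Zeeuw~\cite{SdZ}: there is an absolute constant $C$ such that, for every prime $p$ and every $M\le p^{4/3}$, any $M$ points and $M$ lines of $\F_p^2$ have at most $CM^{22/15}$ incidences.

For $\delta\in(0,1/2]$, put $r=\lceil\log_{1.05}(3/\delta)\rceil$ and $R(\delta)=24\cdot4^r$, so that $R(\delta)=\delta^{-O(1)}$.

\begin{lemma}\label{lem:extractor}
Let $w\ge c_0/\delta$, let $R=R(\delta)$, and let $p$ be a prime with $2^{3w}<p<2^{3w+1}$.
There is a function $g:(\{0,1\}^w)^R\to\{0,1\}^w$, computed with $O(R)$ operations modulo $p$, with the following property.
If $X_1,\dots,X_R$ are independent and have min-entropy at least $\delta w$, then $V=g(X_1,\dots,X_R)$ satisfies $|b_V(\chi)|\le2^{-w}/40$ for all $\chi\ne0$.
\end{lemma}

\begin{proof}
We read words as elements of $\F_p$.

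\textbf{Raising the entropy:}
Let $U_1,\dots,U_4\in\F_p$ be independent with min-entropy at least $e$, where $c_0\le e\le\frac23\log p$, and let $S=\lfloor2^e\rfloor$.
The law of each $U_i$ is a mixture of uniform laws on sets of size $S$.
Fix four such sets and $z\in\F_p$.
The solutions of $u_1u_2+u_3-u_4=z$ are the incidences between the $S^2$ points $(u_2,u_4+z)$ and the $S^2$ lines $y=u_1x+u_3$.
Hence
\[ \PP(U_1U_2+U_3-U_4=z)\le CS^{44/15-4}=CS^{-16/15}\le2^{-1.05e}, \]
where the last step uses $e\ge c_0$.
Apply this operation along a complete $4$-ary tree of depth $r$ whose leaves are inputs.
Since $1.05^r\delta w\ge3w\ge\frac23\log p$, the root has min-entropy at least $\frac23\log p$.

\textbf{Reducing the bias:}
The $R$ inputs give $24$ independent roots.
We multiply them in pairs and let $W\in\{0,\dots,p-1\}$ be the sum of the $12$ products.
If $\alpha,\beta$ are the laws of two roots and $\xi\in\F_p\setminus\{0\}$, the Cauchy-Schwarz inequality and Parseval's identity give
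\[ \Big|\sum_{x,y}\alpha(x)\beta(y)\exp(2\pi i\xi xy/p)\Big|\le\sqrt p\,\|\alpha\|_2\|\beta\|_2\le p^{-1/6}. \]
So the non-trivial Fourier coefficients of $W$ have modulus at most $p^{-2}$, and the law of $W$ is within $1/p$ of the uniform law in $\ell^1$ norm.
Let $g$ return the $w$ lowest bits of $W$.
Each bias at $\chi\neq0$ is then at most $(2^w+1)/p\le2^{1-2w}\le2^{-w}/40$.
\end{proof}

\begin{remark}\label{rem:prime}
The prime $p$ can be found with $O(w)$ random bits and in time $w^{O(1)}$, on average.
Indeed, primes have density $\Omega(1/w)$ in the required interval.
A seed of $O(w)$ bits provides $\Theta(w)$ pairwise independent uniform candidates, and by Chebyshev's inequality one of them is prime with probability at least $1/2$.
Primality is tested without error~\cite{AKS}.
\end{remark}

\subsection{Amplifying an Unknown Bias}

A \emph{sign} is a random variable with values in $\{-1,1\}$.
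We need to multiply the mean of a sign by a large factor, exactly, and without knowing that mean.
This is a Bernoulli factory problem in the sense of Keane and O'Brien~\cite{KO}; see also~\cite{NP}.
To control its cost in bit operations, we give a direct construction based on the Poisson estimator (see~\cite{BPRF}).

\begin{lemma}\label{lem:amplify}
For every integer $A\ge1$ there is a procedure $\textsc{Amplify}_A$ which, given independent signs of unknown mean $b$ with $|b|\le1/A$, returns a sign of mean exactly $Ab/40$.
The number of signs it reads is chosen independently of them and has mean $O(A^2)$.
The rest of its work takes expected time $O(A^3)$.
\end{lemma}

\begin{proof}
The triangle wave $\frac4\pi\sum_{j\text{ odd}}(-1)^{(j-1)/2}j^{-2}\sin(jx)$ equals $x$ on $[-\pi/2,\pi/2]$.
Averaging it twice over a centred window of width $1/2$ multiplies the $j$-th coefficient by $(4\sin(j/4)/j)^2$, and leaves the function unchanged on $[-1,1]$.
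We obtain explicit coefficients $a_j$ with
\[ \sum_{j\ge1}a_j\sin(jx)=x\quad\text{for }|x|\le1,\qquad |a_j|\le\frac{64}{\pi j^4}. \]

Draw $j\ge1$ with probability $q_j=j^{-3}-(j+1)^{-3}$, noting that $\frac78j^{-4}\le q_j\le3j^{-4}$.
Put $\omega=jA$ and write $\omega^2+i\omega=\rho e^{i\theta}$, so that $\omega^2\le\rho\le\omega^2+\frac12$.
Read a Poisson number of signs, with mean $\rho$, and let $\Sigma$ be their sum.
Given $j$,
\[ \E\,e^{i\theta\Sigma}=\exp\big(\rho(\cos\theta+ib\sin\theta-1)\big)=e^{\omega^2-\rho}\,e^{i\omega b}. \]
Therefore
\[ W=\frac{a_j}{q_j}\,e^{\rho-\omega^2}\sin(\theta\Sigma) \]
has mean $\sum_ja_j\sin(jAb)=Ab$.
Moreover $|W|\le\frac{512}{7\pi}\sqrt e<40$ on every run.
We return $+1$ with probability $\frac12(1+W/40)$, and $-1$ otherwise.

\textbf{Complexity:}
The mean number of signs is $\sum_jq_j\,O(j^2A^2)=O(A^2)$.
The Poisson variable is a sum of $\lceil\rho\rceil$ Poisson variables of mean at most $1$, each drawn by inversion.
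Every random choice compares a uniform real number with elementary expressions.
We reveal digits only until the comparison is decided, so the choice is exact and the required precision has a geometric tail.
Given $j$, the expected time is $\rho\,\log^{O(1)}(2\rho)=O((jA)^{5/2})$, and $\sum_jq_jj^{5/2}$ converges.
\end{proof}

\section{Exact Random Bit Recycling}\label{sec:recycling}

\subsection{Exact Bit Extraction}

A \emph{$(w,d)$-source} is a random word $X\in\{0,1\}^w$ such that
\[ \PP(X=x)\le2^{d-w}\quad\text{for all }x, \]
given together with a \emph{resampler}.
This is a procedure that produces an independent copy of $X$ from fresh bits, in expected time at most $4^w$.
We call $d$ the \emph{deficiency}.
Nothing else is known about the law of $X$, and the resampler is far too slow to be called routinely.
Different sources have different laws, so exact extractors that rely on exchangeability, such as that of Elias~\cite{Elias}, do not apply.

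Let $K(\delta)=6R(\delta)$.
Algorithm~\ref{alg:extract} takes $K(\delta)+1$ sources.
It turns one of them into fair bits, and concatenates the others into a new source.

\begin{algorithm}[htbp]
\caption{ExactExtract$_\delta(X_0,\dots,X_K)$}\label{alg:extract}
\small
\Input{Independent $(w,d)$-sources, where $K=6R$ and $R=R(\delta)$}
\Output{A uniform word $Z\in\{0,1\}^w$ and a word $X'\in\{0,1\}^{Kw}$}
\BlankLine
Split $X_1,\dots,X_K$ into six groups $\mathbf X_1,\dots,\mathbf X_6$ of $R$ sources\;
$\kappa\leftarrow(2^w-1)/(2^{6w}+2^w-1)$\;
\eIf{$\mathrm{Bernoulli}(\kappa)=0$}{
  \tcp{Usual branch}
  $V\leftarrow g(\mathbf X_1)\oplus\dots\oplus g(\mathbf X_6)$\;
}{
  \tcp{Rare branch: cancel the bias of the usual one}
  Draw $\chi$ uniformly in $\{0,1\}^w\setminus\{0\}$\;
  \For{$j\leftarrow1$ \KwTo $6$}{
    $\sigma_j\leftarrow\textsc{Amplify}_{40\cdot2^w}$, fed with the signs $(-1)^{\chi\cdot g(\tilde{\mathbf X}_j)}$ of freshly resampled copies $\tilde{\mathbf X}_j$ of $\mathbf X_j$\;
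  }
  Draw $V$ uniformly among the words with $(-1)^{\chi\cdot V}=-\sigma_1\cdots\sigma_6$\;
}
\Return{$Z=X_0\oplus V$ and $X'=X_1\cdots X_K$}\;
\end{algorithm}

\begin{lemma}\label{lem:extract}
Let $\delta\in(0,1/2]$, $w\ge c_0/\delta$, $d\le(1-\delta)w$ and $K=K(\delta)$, and let a prime be given as in Lemma~\ref{lem:extractor}.
On $K+1$ independent $(w,d)$-sources, Algorithm~\ref{alg:extract} has the following properties.
\begin{enumerate}
\item The word $Z$ is exactly uniform.
\item It reads at most $3$ fresh bits and takes time $Kw\log^{O(1)}w$, on average.
\item For every $z$, conditionally on $Z=z$, the word $X'$ is a $(Kw,(K+1)d)$-source.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Uniformity:}
Fix $\psi\ne0$ and let $b_j$ be the bias of $g(\mathbf X_j)$ at $\psi$.
In the usual branch, the bias of $V$ at $\psi$ is $b_1\cdots b_6$.
In the rare branch it is $0$ when $\chi\ne\psi$, and it is $-\E[\sigma_1\cdots\sigma_6]$ when $\chi=\psi$.
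Lemma~\ref{lem:extractor} gives $|b_j|\le2^{-w}/40$.
So in the latter case Lemma~\ref{lem:amplify} applies, and the $\sigma_j$ are independent with means $2^wb_j$.
Altogether,
\[ b_V(\psi)=\Big(1-\kappa-\frac{\kappa\,2^{6w}}{2^w-1}\Big)\,b_1\cdots b_6=0 \]
by the choice of $\kappa$.
Thus $V$ is uniform.
It is independent of $X_0$, so $Z$ is uniform too.

\textbf{Time and Bit Complexity:}
The Bernoulli variable costs at most $2$ bits on average.
The usual branch reads no bits and performs $O(K)$ operations modulo $p$, each in quasi-linear time.
The rare branch reads $O(4^w)$ signs on average, each costing time $O(K4^w)$, so its expected time is $O(K16^w)$.
This also bounds the number of bits it reads.
As $\kappa<32^{-w}$, it contributes $O(K2^{-w})$ to both costs.
This is at most $1$, because $K=\delta^{-O(1)}$ and $w\ge c_0/\delta$.

\textbf{The remaining source:}
The word $X_0$ is independent of $(X',V)$, so $\PP(Z=z\mid X'=x')\le2^{d-w}$.
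Since $\PP(Z=z)=2^{-w}$, Bayes' formula gives
\[ \PP(X'=x'\mid Z=z)\le2^{K(d-w)}\cdot2^{d-w}\cdot2^w=2^{(K+1)d-Kw}. \]
To resample $X'$ given $Z=z$, we resample all $K+1$ sources and run Algorithm~\ref{alg:extract} on the copies, and we repeat until it returns $z$.
This takes $2^w$ rounds on average, each of expected time $O(K4^w)$.
By Wald's identity, the expected time is $O(K8^w)\le4^{Kw}$.
\end{proof}

\begin{remark}
The extraction conserves the total length, counting $Z$, and it conserves the total deficiency.
The second property holds for \emph{every} value of $Z$, which is what allows us to iterate.
\end{remark}

\subsection{Recursive Deconstruction of Sources}

We repeat the extraction until the deficiency fills almost all of the remaining word.
Given $w$, $d$ and $\delta$, put $(w_0,d_0)=(w,d)$.
As long as $d_i\le(1-\delta)w_i$, define
\[
\delta_i=\begin{cases}1/2&\text{if }d_i\le w_i/2,\\ \delta&\text{otherwise,}\end{cases}
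\qquad K_i=K(\delta_i),\qquad w_{i+1}=K_iw_i,\qquad d_{i+1}=(K_i+1)d_i.
\]
Let $t$ be the first index with $d_t>(1-\delta)w_t$, and let $k=k(w,d,\delta)=\prod_{i<t}(K_i+1)$.
The resulting procedure is Algorithm~\ref{alg:deconstruct}.

\begin{algorithm}[htbp]
\caption{Deconstruct$_\delta(X_1,\dots,X_k)$}\label{alg:deconstruct}
\small
\Input{$k=k(w,d,\delta)$ independent $(w,d)$-sources}
\Output{A uniform word of length $kw-w_t$}
\BlankLine
\For{$i\leftarrow0$ \KwTo $t-1$}{
  Split the current sources into groups of $K_i+1$\;
  \ForEach{group}{
    $(Z,X')\leftarrow\mathrm{ExactExtract}_{\delta_i}(\text{the group})$\;
    \textbf{Yield} $Z$\;
    Replace the group by $X'$, with its resampler conditioned on the value of $Z$\;
  }
}
\end{algorithm}

\begin{theorem}\label{thm:deconstruct}
Let $\delta\in(0,1/2]$, $1\le d\le w/2$ and $w\ge c_0/\delta$.
Then $k\le(w/d)^{O(1)}\exp(\delta^{-O(1)})$, and Algorithm~\ref{alg:deconstruct} turns $k$ independent $(w,d)$-sources into an exactly uniform word, whose length is fixed and at least
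\[ k\Big(w-\frac d{1-\delta}\Big). \]
On average it reads at most $k$ fresh bits and takes time $kw\,(\delta^{-1}\log w)^{O(1)}$.
It uses one prime per level.
These can be found once and for all with $O(kw)$ bits and in time $(kw)^{O(1)}$, on average.
\end{theorem}

\begin{proof}
\textbf{Uniformity:}
We claim that at the start of level $i$, conditionally on any values of the words already yielded, the current words are independent $(w_i,d_i)$-sources.
This holds for $i=0$.
If it holds for $i$, the extractions of level $i$ act on disjoint groups with separate fresh bits, so their results $(Z,X')$ are independent pairs.
By Lemma~\ref{lem:extract}, the new words $Z$ are jointly uniform.
Conditionally on them, the words $X'$ are independent $(w_{i+1},d_{i+1})$-sources.
This proves the claim, and it shows that the whole output is uniform.

\textbf{Length:}
One source remains at the end, so the output has length $kw-w_t$.
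We have $d_t=kd$, hence $w_t<kd/(1-\delta)$.

\textbf{Number of sources:}
Level $i$ multiplies the ratio $d_i/w_i$ by $1+1/K_i\ge2^{1/K_i}$.
So at most $K(1/2)\log(w/d)$ levels have $d_i\le w_i/2$, and there are at most $K(\delta)$ others.
Since $K(1/2)$ is an absolute constant,
\[ k\le(w/d)^{O(1)}\,(K(\delta)+1)^{K(\delta)}=(w/d)^{O(1)}\exp(\delta^{-O(1)}). \]

\textbf{Time and Bit Complexity:}
Each extraction lowers the number of sources by at least $3$, so there are at most $k/3$ extractions, each reading at most $3$ bits on average.
The words of a level have total length at most $kw$, so the level takes time $kw\log^{O(1)}(kw)$.
Both $t$ and $\log(kw)$ are $(\delta^{-1}\log w)^{O(1)}$.
The cost of the primes follows from Remark~\ref{rem:prime} and $\sum_{i<t}w_i\le w_t\le kw$.
\end{proof}

\section{Entropic Sampling with a Black-Box Generator}\label{sec:sampling}

\subsection{Recycling the Bits Read by a Generator}

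A \emph{generator} is an algorithm that reads fair bits and halts almost surely.
A \emph{session} is a sequence of $s$ calls.
The $i$-th call runs a generator $G_i$ and obtains an output $Y_i$, and $G_i$ may be any function of $Y_1,\dots,Y_{i-1}$.
Let $m\ge2$ and $1\le h\le m$ be known integers.
The session is \emph{$(h,m)$-certified} if, for every $i$ and every history, the following conditions hold.
\begin{enumerate}
\item The number of bits read by $G_i$ has second moment at most $m^2$, and the expected running time of $G_i$ is at most $2^m$.
\item Each possible output $y$ comes with an integer $\ell_i(y)\in[h,m]$, depending only on $y$ and on the earlier outputs, such that $G_i$ returns $y$ with probability at least $2^{-\ell_i(y)}$.
\end{enumerate}

We group calls into \emph{blocks}, each of which provides one source, and we group blocks into \emph{epochs}.
For $\varepsilon\in(0,1/2]$, the parameters are
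\[ \delta=\frac{\varepsilon}{c_0},\qquad D=\Big\lceil\frac{2m^2}{\delta^2h}\Big\rceil,\qquad B=\Big\lceil\frac Dh\Big\rceil,\qquad w=4Bm,\qquad d=D+m,\qquad k=k(w,d,\delta). \]
Since $D\ge h$, we have $B\le2D/h$, and it follows that
\begin{equation}\label{eq:parameters}
m\sqrt B\le\delta D,\qquad d\le(1+\delta)D,\qquad 2d\le4D\le w\le 8(m/h)D,\qquad w\ge c_0/\delta.
\end{equation}
Algorithm~\ref{alg:session} describes the session.

\begin{algorithm}[htbp]
\caption{RecycledSession$(h,m,\varepsilon)$}\label{alg:session}
\small
\Input{An $(h,m)$-certified session}
\Output{The outputs $Y_1,\dots,Y_s$; the algorithm stops as soon as $Y_s$ is yielded}
\BlankLine
Find the primes of Theorem~\ref{thm:deconstruct}, and let $Pool$ be the empty word\;
\While{true}{
  \tcp{One epoch}
  Extend $Pool$ to length $kw$ with fresh bits, and cut it into words $X_1,\dots,X_k$ of length $w$\;
  \For{$j\leftarrow1$ \KwTo $k$}{
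    \tcp{One block}
    Let the tape be $X_j$, followed by fresh bits drawn on demand\;
    \Repeat{the certificates of this block sum to at least $D$}{
      Run the next generator on the unread part of the tape, and \textbf{yield} its output\;
    }
  }
  $Pool\leftarrow\mathrm{Deconstruct}_\delta(X_1,\dots,X_k)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds for every $(h,m)$-certified session and every $\varepsilon\in(0,1/2]$.
The outputs of Algorithm~\ref{alg:session} have exactly the same joint law as if all calls read fresh bits.
With $L=\E\sum_{i\le s}\ell_i(Y_i)$, the expected number of fresh bits is at most
\[ (1+\varepsilon)L+h\,(m/h)^c\exp(\varepsilon^{-c}). \]
Apart from running and recording the $s$ calls and their certificates, the expected time is at most
\[ (m/h)\,L\,(\varepsilon^{-1}\log m)^c+m^c\exp(\varepsilon^{-c}). \]
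\end{theorem}

\begin{proof}
We fix the primes, as the argument is valid for any choice of them.

\textbf{Exactness:}
We prove by induction that, at the start of each epoch, $Pool$ is uniform conditionally on all the earlier outputs.
This is trivial for the first epoch.
Assume it for a given epoch, and condition on the earlier outputs.
The $k$ tapes of the epoch are then independent sequences of fair bits, so the calls of the epoch have the correct joint law.

Now condition also on the outputs of the epoch, assuming that it is completed.
These outputs determine the generators, the certificates and the boundaries of the blocks.
The conditioning event is therefore an intersection $E_1\cap\dots\cap E_k$.
Here $E_j$ states that a fixed list of generators, run in turn on tape $j$, returns a fixed list of outputs.
As $E_j$ depends only on tape $j$, the words $X_1,\dots,X_k$ remain independent.
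The certificates of a block sum to less than $D+m=d$, so $\PP(E_j)\ge2^{-d}$ and
\[ \PP(X_j=x\mid E_j)\le2^{d-w}. \]

To resample $X_j$, we run each generator of the block on fresh bits, repeatedly, until it returns its recorded output.
We concatenate the bits read by the successful runs, and we truncate the result, or pad it with fair bits, to length $w$.
This word has the law of $X_j$ given $E_j$.
A block has at most $B$ calls, and each needs at most $2^m$ attempts on average, of expected time $O(2^m)$ each.
By Wald's identity the resampler takes expected time $O(B4^m+w)\le4^w$.

Thus, conditionally on all the outputs so far, $X_1,\dots,X_k$ are independent $(w,d)$-sources.
By~\eqref{eq:parameters} and Theorem~\ref{thm:deconstruct}, the new $Pool$ is uniform under the same conditioning.
This completes the induction.

\textbf{Bit Complexity:}
The primes and the first filling of $Pool$ cost $O(kw)$ bits.
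Each completed epoch costs on average at most $k$ bits for the deconstruction, and at most $kd/(1-\delta)$ bits to refill $Pool$.
Per completed block, this is at most
\[ 1+\frac{1+\delta}{1-\delta}\,D\le(1+5\delta)D. \]

It remains to count the bits read beyond the end of $X_j$.
Condition on the outputs that precede a block, and let $T_1,\dots,T_B$ be the numbers of bits read by its calls, with $T_i=0$ for a call that is not made.
Let $\mu_i\le m$ be the mean of $T_i$ given the bits read earlier in the block.
The variables $T_i-\mu_i$ are martingale differences with second moments at most $m^2$.
Since $w\ge Bm$,
\[ \E\Big(\sum_iT_i-w\Big)^+\le\E\Big|\sum_i(T_i-\mu_i)\Big|\le m\sqrt B\le\delta D. \]

The expected number of completed blocks is at most $L/D$, and at most one more block is started.
The total is therefore at most $(1+6\delta)L+O(kw)$, and $6\delta\le\varepsilon$.
Finally $w/d\le8m/h$ and $w=O(h\,(m/h)^3\delta^{-2})$, so Theorem~\ref{thm:deconstruct} gives $kw\le h\,(m/h)^{O(1)}\exp(\varepsilon^{-O(1)})$.

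\textbf{Time Complexity:}
The set-up takes time $(kw)^{O(1)}$.
By Theorem~\ref{thm:deconstruct}, which accounts for all calls to resamplers, each completed block then costs time $w\,(\delta^{-1}\log w)^{O(1)}$.
We conclude with $w\le8(m/h)D$ and the bound $L/D$ on the expected number of such blocks.
\end{proof}

\begin{remark}
Bits recovered during an epoch are used only in the next one.
Feeding them back at once would make later sources depend on earlier ones, and the induction of Theorem~\ref{thm:deconstruct} would no longer apply.
\end{remark}

\subsection{First Order Entropic Batches}

For a uniform generator on at most $2^h$ objects, we take all certificates equal to $h$.
Then $L=sh$, and the extra time per object is $m\,(\varepsilon^{-1}\log m)^c$ after the set-up.
If $m=O(h)$, the start-up cost in bits is that of a number of objects bounded in terms of $\varepsilon$ alone.

\begin{corollary}\label{cor:batch}
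Consider a family of finite sets with an exact uniform generator.
Assume that its expected time and the second moment of its bit consumption are polynomial in the size $n$ of the instance.
Assume also that a positive integer $h$ with $\HH\le h\le(1+o(1))\HH$ can be computed in polynomial time.
Then there is a polynomial $s_0$ such that any number $s\ge s_0(n)$ of independent, exactly uniform objects can be generated with $(1+o(1))\,s\HH$ random bits and in polynomial time per object, on average.
\end{corollary}

\begin{proof}
Choose a polynomial $m=m(n)$ large enough for the session to be $(h,m)$-certified.
For large $n$, apply Theorem~\ref{thm:main} with $\varepsilon=1/\lfloor(\ln n)^{1/c}\rfloor$, so that $\exp(\varepsilon^{-c})\le n$.
For $s\ge n^2m^c$, the number of bits is at most $(1+\varepsilon+1/n)\,sh$.
\end{proof}

We give three applications.

\paragraph{Exact-size Boltzmann sampling.}
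Let a class have $c_n$ objects of size $n$ and generating function $C(x)$.
A trial of its Boltzmann sampler~\cite{DFLS} has size $n$ with probability $\alpha=c_nx^n/C(x)$.
Hence
\[ \log\big(C(x)/x^n\big)=\HH+\log(1/\alpha), \]
and an upper estimate of $C(x)$ within a factor $2$ gives a certificate $h\le\HH+\log(1/\alpha)+O(1)$.
No counting is needed.
In the labelled case, $C(x)/x^n$ is replaced by $n!\,C(x)/x^n$.
Suppose that $\alpha\ge n^{-O(1)}$, that $\HH/\log n\to\infty$, and that a trial is implemented exactly, in a time $\tau$ with polynomial second moment.
By Minkowski's inequality, the time of the rejection loop has $L^2$ norm at most $\|\tau\|_2\sum_{i\ge0}(1-\alpha)^{i/2}\le2\|\tau\|_2/\alpha$.
Corollary~\ref{cor:batch} applies, so the entropy of the rejected structures is recovered, whatever the specification is.

\paragraph{Primes.}
Draw $n$-bit integers until one passes the test of~\cite{AKS}.
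This reads $\Theta(n^2)$ bits on average, with a geometric tail, while $\HH=n-O(\log n)$.
With $h=n$, batches of polynomial size yield exactly uniform primes for $(1+o(1))n$ bits each.

\paragraph{Perfect matchings.}
The sampler of~\cite{GLMP} draws an exactly uniform perfect matching of a bipartite graph in expected polynomial time.
Its slow branch only samples from a law that it has computed explicitly, so its bit consumption has a polynomial second moment.
A simple $\Delta$-regular bipartite graph on $n+n$ vertices has at most $(\Delta!)^{n/\Delta}$ perfect matchings~\cite{Bregman}, and at least $n!\,(\Delta/n)^n\ge(\Delta/e)^n$~\cite{Egorychev,Falikman}.
When $\Delta\to\infty$ the two bounds have equivalent logarithms, so batches of polynomial size are first order entropic.

\begin{remark}
Theorem~\ref{thm:main} is not limited to uniform laws.
For a law $\mu(y)=\varphi(y)/\Phi$ with computable weights $\varphi$, an upper bound $\Phi'\ge\Phi$ gives certificates within $O(1)$ of $\log(\Phi'/\varphi(y))$.
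If these are at most $m$, the cost per object after start-up is $(1+\varepsilon)\big(H(\mu)+\log(\Phi'/\Phi)+O(1)\big)$, where $H(\mu)$ is the Shannon entropy.
Since calls may be adaptive, the theorem also applies to a single object $(Y_1,\dots,Y_s)$ built in many certified stages, as soon as $L$ dominates the start-up term.
\end{remark}

\subsection{Limits of Black-Box Recycling}

We now view a generator as a function $f:\{0,1\}^m\to\mathbb N$, applied to a uniform word $U$.
A \emph{black-box algorithm} accesses $f$ only by evaluating it, as Algorithm~\ref{alg:session} does.
It is \emph{exact} on a class of functions if, for every $f$ in the class, it returns $s$ independent copies of $f(U)$.
For integers $1\le h\le m$, let $\mathcal U_h$ be the class of those $f$ for which $f(U)$ is uniform on at most $2^h$ values.

\begin{theorem}\label{thm:limits}
Consider a black-box algorithm that is exact on $\mathcal U_h$.
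\begin{enumerate}
\item For every $f\in\mathcal U_h$, every run with at most $2^{m-h}$ evaluations reads at least $sh$ bits.
\item Let $s=1$, and let $b,Q$ be positive integers with $2^bQ\le2^{m-h}$.
For some $f\in\mathcal U_h$ of entropy exactly $h$, the algorithm reads more than $b$ bits or makes more than $Q$ evaluations with probability at least $1-2^{-h}$.
\item Suppose that the algorithm is also exact on all $f$ such that $f(U)$ has Shannon entropy at most $h+1$.
Then, for every $f\in\mathcal U_h$ and $Q\ge1$, every run with at most $Q$ evaluations reads at least $s(m-\log Q)$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
A run that reads $b$ bits has probability $2^{-b}$ under every function that agrees with the values it has seen.

\textbf{The rate:}
The run sees at most $2^h$ values, each on at most $2^{m-h}$ points.
So it is consistent with a function that takes exactly $2^h$ equally likely values.
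Under that function its output has probability at most $2^{-sh}$, whence $b\ge sh$.

\textbf{A single object:}
Simulate the algorithm on each word of $b$ bits, answering $0$ to every evaluation, and stop it if it asks for more bits or for more than $Q$ evaluations.
At most $2^{m-h}$ points are evaluated in total.
Choose $f$ with $2^h$ equally likely values, equal to $0$ on these points, and such that no non-zero value of $f$ is returned by a simulation.
Every simulation that halts is a run on $f$, so it returns a value of $f$, which must be $0$.
These runs therefore have total probability at most $2^{-h}$.

\textbf{Shannon entropy:}
Fix the run and an integer $M>\max f$.
Let $f'=f$ on the evaluated points and $f'=f+M$ elsewhere.
Then $f'(U)$ is determined by $f(U)$ and one more bit, so its entropy is at most $h+1$.
The $s$ outputs of the run are values of $f$, and each has probability at most $Q2^{-m}$ under $f'$.
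Hence $2^{-b}\le(Q2^{-m})^s$.
\end{proof}

\section{Conclusion}

Exact recycling does not require any knowledge of where a generator wastes its bits.
Given a lower bound on the probability of each output and mild bounds on the cost of a call, the waste can be deconstructed into perfectly fair bits.
In large batches, the resulting rate is optimal up to a factor $1+\varepsilon$ among efficient black-box methods.

The construction is not practical as it stands.
The constant $c$ is very large, and dedicated algorithms such as those of~\cite{BD,BDwords,BDtrees} remain preferable where they exist.
Our bound is also only of first order.
We do not know whether the start-up cost can be made polynomial in $1/\varepsilon$, which would give $h+o(1)$ bits per object on batches of polynomial size.
The exponential dependence comes from the number of sources that Lemma~\ref{lem:extractor} needs when the entropy rate is small.

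\end{document}
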